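\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pun}{\mathsf{P}}
\newcommand{\val}{\mathit{val}}
\newcommand{\guess}{\mathit{guess}}

\title{Punishment and Default Moves in\\ Asynchronous Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abraham, Dolev, Geffner, and Halpern showed that $n$ players can replace a $(k,t)$-robust mediator by asynchronous cheap talk if $n>4k+4t$. A punishment strategy lowers the bound to $n>3k+4t$, provided that players choose the move that is made for them if the talk never ends. We consider what happens when that move is a default fixed by the game.

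We show that punishment then gives no improvement in general. For $3k+3t<n\le 4k+4t$, there is a game with a $(2k+2t)$-punishment strategy in which even a public fair coin cannot be implemented. The bound $n>3k+3t$ for approximate implementation cannot be lowered either.

However, a punishment does help if it is worse than every outcome the mediator might recommend. With such a punishment, for correlated equilibria with rational probabilities in finite games of complete information, the tight worst-case bound is $n>3k+4t+s$. Here $s\in\{0,\ldots,k\}$ is the size of the largest rational coalition that could profit from seeing all the recommendations. Our schedulers may collude with deviators and can see who has moved, but cannot read messages.
\end{abstract}

\section{Introduction}

Suppose that some players would like to act on a common coin toss, or more generally on correlated private advice. A trusted mediator can simply draw the advice and hand it out. Without a mediator, the players have to generate it by \emph{cheap talk}, and some of them may prefer to bias the result or to keep the conversation from ending. Abraham, Dolev, Gonen, and Halpern \cite{ADGH06} proposed \emph{$(k,t)$-robustness} as the standard that such a conversation should meet. Roughly, $t$ malicious players cannot hurt the others, and $k$ rational players cannot profit from a joint deviation even with the help of the malicious ones. In synchronous systems, fewer players are needed if the game has a \emph{punishment strategy} with which to threaten deviators \cite{ADGH06,ADH08,BP03}. An $m$-punishment strategy is one that works when all but $m$ players carry it out.

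Abraham, Dolev, Geffner, and Halpern \cite{ADGH19} (ADGH from now on) took up the problem in asynchronous systems. There a player may wait forever, so the model has to say what move such a player makes. In the \emph{AH approach}, named after Aumann and Hart \cite{AH03}, the player chooses this move in a ``will''. In the \emph{default-move approach}, the game prescribes it. ADGH proved the following upper bounds.
\begin{itemize}
\item[U1.] With either approach, a mediator can be implemented if $n>4k+4t$.
\item[U2.] With either approach, a mediator can be implemented with arbitrarily small error if $n>3k+3t$.
\item[U3.] With the AH approach, known utilities, and a mediator in canonical form, a $(k+t)$-punishment strategy lowers the bound in U1 to $n>3k+4t$, and a $(2k+2t)$-punishment strategy lowers the bound in U2 to $n>2k+3t$.
\end{itemize}
Geffner and Halpern \cite{GH23} later showed that U1 is tight for general games. Their theorem does not address games with a punishment strategy.

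The protocols behind U3 put the punishment in the players' wills. ADGH suggested, without proof, that punishment is of no use with default moves unless the default is itself a punishment. This is not obvious. Players who cannot punish silence can still punish a lie that they detect, and when $n>3k+3t$ lies can be detected with probability arbitrarily close to $1$.

We show that the suggestion is correct for punishment as ADGH define it. Whenever $3k+3t<n\le4k+4t$, there is a game with default moves and a $(2k+2t)$-punishment strategy in which a robust mediator cannot be implemented. The players have no private information and have identical utilities, and the mediator only announces a fair coin. We also show that punishment does not lower the bound in U2. Together with U3, these results separate the two approaches to infinite play: the same mediator, in the same underlying game, can be implemented with wills and cannot be implemented with default moves.

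The suggestion becomes false if we ask slightly more of the punishment. ADGH require it to be worse than the \emph{expected} equilibrium payoff. Call it \emph{pointwise} if it is worse than every outcome the mediator might recommend. Consider a mediator that samples a correlated equilibrium with rational probabilities in a finite game of complete information, and suppose that there is a pointwise $(k+t)$-punishment strategy. We show that the mediator can be implemented exactly, whatever the default moves are, if
\[
n>3k+4t+s .
\]
The parameter $s$, which we call the \emph{exposure}, is the size of the largest coalition of at most $k$ rational players that could profit, with the help of $t$ others, from seeing all the recommendations. We also show that, in the worst case over such games, this bound is tight for every $k\ge1$, $t\ge0$, and $0\le s\le k$. For $s\ge1$, the lower bound uses the scheduler's ability to see who has moved.

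Public recommendations have exposure $0$, so for them we get the bound $3k+4t$ of U3 without wills. At the other extreme we get the bound $4k+4t$ of U1. Every value in between also occurs.

Our arguments build on several earlier ideas. Splitting the players into four groups, one of which switches to its view in another execution, is the method used to bound asynchronous verifiable secret sharing by Ben-Or, Kelmer, and Rabin \cite{BKR94} and by Abraham, Dolev, and Stern \cite{ADS20}. Such a switch may succeed with only a tiny probability and be detected otherwise, so by itself it is not a profitable deviation. Our task is to find a moment at which it carries no risk. For the coin, we use the first step at which a coalition knows that the outcome is bad, in the spirit of the critical step of Fischer, Lynch, and Paterson \cite{FLP85}. ADGH \cite[Section 6.4]{ADGH19} observed that such a coalition may welcome punishment, and used this to rule out one particular protocol. The bound for approximate implementation adapts the partition argument of Bracha and Toueg \cite{BT85}.

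Our protocol uses the check vectors of Rabin and Ben-Or \cite{RB89}, sharing among all subsets of a given size \cite{CP20,Mau06}, and a variant of shuffling by resharing \cite{LWZ11}. Deterring cheaters by likely detection is familiar from \cite{AL07,BP03}. What we add is a way of combining these tools so that the protocol almost surely terminates, $t$ players can never trigger punishment, and $k+t$ players can never test a forgery without risking it.

\section{Definitions}

\noindent{\bf Games and cheap talk:}
Throughout, $k\ge1$, $t\ge0$, and $f=k+t$. The \emph{underlying game} $\Gamma$ is a finite game of complete information with players $1,\ldots,n$, action profiles $\Act=\Act_1\times\cdots\times\Act_n$, and utilities $u_i$. It comes with a default move for each player.

In the cheap-talk extension of $\Gamma$, players communicate over private authenticated channels. At each step the \emph{scheduler} picks a player and delivers some of the messages in transit to it. The player then sends finitely many messages, which are finite strings, and may make its one move in $\Gamma$. It may send messages to itself, and may go on talking after it has moved. A player that never moves is assigned its default move. A strategy maps each local history to a distribution over what to do in the step. The \emph{view} $h_X$ of a set $X$ of players in a history $h$ is the tuple of their local histories.

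A scheduler must eventually deliver every message and must schedule every player infinitely often. It sees who has sent messages to whom and who has moved, but not the contents of the messages or the moves (cf.\ \cite{ADGH19,GH19}). We write $u_i(\vec\sigma,e)$ for $i$'s expected utility under strategy profile $\vec\sigma$ and scheduler $e$.

\medskip\noindent{\bf Mediators and implementation:}
We identify a distribution $\mu$ on $\Act$ with the mediator that draws $a$ from $\mu$ and tells each player $i$ to play $a_i$ and stop. This mediator is in the canonical form of ADGH. Let $v_i$ be the expectation of $u_i$ under $\mu$.

A cheap-talk profile $\vec\sigma$ \emph{implements} $\mu$ if it induces the distribution $\mu$ under every scheduler. It \emph{$\epsilon$-implements} $\mu$ if the induced distribution is always within $\ell_1$ distance $\epsilon$ of $\mu$. Since the mediator's outcome does not depend on the scheduler, ADGH's notions of implementation and weak implementation both reduce to this one.

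\section{Solution concepts}

\noindent{\bf Robustness:}
The first definition is that of ADGH, specialized to complete information. From now on, $K$ and $T$ range over disjoint sets of players with $1\le|K|\le k$ and $|T|\le t$.

\begin{definition}\label{def:robust}
A profile $\vec\sigma$ is \emph{$(k,t)$-robust} if, for all $K$, $T$, strategies $\vec\tau_K$, $\vec\tau_T$, and schedulers $e$,
\begin{itemize}
\item[(a)] ($t$-immunity) $u_i((\vec\sigma_{-T},\vec\tau_T),e)\ge u_i(\vec\sigma,e)$ for all $i\notin T$; and
\item[(b)] $u_i((\vec\sigma_{-(K\cup T)},\vec\tau_K,\vec\tau_T),e)\le u_i((\vec\sigma_{-T},\vec\tau_T),e)$ for some $i\in K$.
\end{itemize}
It is \emph{strongly} $(k,t)$-robust if (b) holds for all $i\in K$. It is \emph{$\epsilon$-$(k,t)$-robust} if each required inequality holds up to an error of less than $\epsilon$.
\end{definition}

For our mediators, robustness can be stated in terms of $\mu$ alone. A \emph{deviation} from $\mu$ by a set $Z$ is a pair of jointly distributed random variables $(a,y_Z)$, where $a$ has distribution $\mu$ and $y_Z$ is an action profile for $Z$. It pays player $i$ the expectation of $u_i(y_Z,a_{-Z})$. It is \emph{blind} if $y_Z$ is independent of $a$ given $a_Z$.

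We say that $\mu$ is (strongly) $(k,t)$-robust if
\begin{itemize}
\item every blind deviation by $T$ pays each $i\notin T$ at least $v_i$; and
\item every blind deviation by $K\cup T$ pays some (every) $i\in K$ at most $v_i$.
\end{itemize}
Anything that deviators do in the mediator game amounts to a blind deviation, so these conditions imply Definition~\ref{def:robust} in that game. The converse holds because $K$ can signal to $T$ when to deviate \cite[Proposition 6.2]{ADGH19}.

\medskip\noindent{\bf Exposure:}
The next definition measures how much the robustness of $\mu$ relies on keeping the recommendations secret.

\begin{definition}
The \emph{exposure} of $\mu$ is the largest size of a set $K$ for which, for some $T$, some deviation by $K\cup T$ (not necessarily blind) pays every $i\in K$ more than $v_i$. It is $0$ if there is no such $K$.
\end{definition}

The exposure is at most $k$. If each player's recommendation determines all the others, then every deviation is blind, so a $(k,t)$-robust $\mu$ of this kind has exposure $0$.

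\medskip\noindent{\bf Punishment:}
The first half of the following definition is again that of ADGH.

\begin{definition}
A profile $\vec\rho$ of mixed actions is an \emph{$m$-punishment strategy} for $\mu$ if $u_i(y_Z,\vec\rho_{-Z})<v_i$ for all sets $Z$ of at most $m$ players, all $y_Z$, and all $i\in Z$. It is \emph{pointwise} if this remains true with $v_i$ replaced by $\min\{u_i(a):\mu(a)>0\}$.
\end{definition}

The larger $m$ is, the stronger the assumption that such a strategy exists.

\section{Main theorems: formal statements}

All four theorems concern the default-move approach. In the lower bounds, the cheap-talk profile may depend on the utilities and the default moves, and there is no limit on its running time.

\begin{theorem}\label{thm:coin}
If $3k+3t<n\le4k+4t$, then there are an $n$-player game in which all players have the same utility function and a strongly $(k,t)$-robust $\mu$ such that $\mu$ recommends the same fair bit to everyone, $\mu$ has an $(n-k-t-1)$-punishment strategy, and no $(k,t)$-robust cheap-talk profile implements $\mu$.
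\end{theorem}

Since $n-k-t-1\ge2k+2t$, this punishment meets both of the requirements in U3. The next result covers smaller $n$, where the failure is by a constant margin.

\begin{theorem}\label{thm:eps}
If $k+t+2\le n\le3k+3t$, then there are an $n$-player game with utilities in $[-1,1]$ and a strongly $(k,t)$-robust $\mu$ such that $\mu$ recommends the same fair bit to everyone, $\mu$ has a pointwise $(n-t-1)$-punishment strategy, and, for $0<\epsilon\le1/100$, no $\epsilon$-$(k,t)$-robust cheap-talk profile $\epsilon$-implements $\mu$.
\end{theorem}

By U3 \cite[Theorems 4.4 and 4.5]{ADGH19}, with the AH approach the mediator of Theorem~\ref{thm:coin} can be implemented if $n>3k+4t$, and that of Theorem~\ref{thm:eps} can be $\epsilon$-implemented if $n>2k+3t$. So in both cases wills are worth at least $k$ players.

We now turn to what a pointwise punishment can achieve.

\begin{theorem}\label{thm:upper}
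Suppose that $\mu$ is $(k,t)$-robust, has rational probabilities and exposure at most $s$, where $0\le s\le k$, and has a pointwise $(k+t)$-punishment strategy. If $n>3k+4t+s$, then there is a cheap-talk profile that implements $\mu$ and is $(k,t)$-robust for every choice of default moves. If at most $k+t$ players deviate from it, all the others move with probability $1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
If $0\le s\le k$, $3k+3t<n\le3k+4t+s$, and $\Lambda>0$, then there are an $n$-player game and a strongly $(k,t)$-robust $\mu$ with rational probabilities and exposure at most $s$ such that
\begin{itemize}
\item all recommended profiles have payoffs in $[0,2]$;
\item there is a pointwise $(n-k-t-1)$-punishment strategy under which the punished players get at most $-\Lambda$; and
\item no $(k,t)$-robust cheap-talk profile implements $\mu$.
\end{itemize}
\end{theorem}

Thus, the bound in Theorem~\ref{thm:upper} cannot be lowered even by one. When $s=t=0$ this follows from Theorem~\ref{thm:eps}. In all other cases it follows from Theorem~\ref{thm:lower}, however severe the punishment is.

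Theorem~\ref{thm:upper} does not cover mediators that collect private types, and its protocol sends a number of messages that can be exponential in $n$. Theorems~\ref{thm:coin} and~\ref{thm:lower} do not cover punishments that $k+t$ or fewer players can impose on their own. The scheduler's knowledge of who has moved is used only in Theorem~\ref{thm:lower}, and only when $n>3k+4t$.

\section{Broadcast and selection}\label{sec:tools}

Our protocol uses two known primitives. Suppose that $n>3f$ and that at most $f$ players deviate. We call the others \emph{honest}.

The first primitive is Bracha's \emph{reliable broadcast} \cite{Bra87}. If the sender is honest, every honest player eventually delivers the sender's message and no other. If some honest player delivers a message in an instance of broadcast, then all honest players eventually deliver that same message in that instance.

The second is \emph{agreement on a common subset} \cite{BKR94}. Each honest player maintains a growing set of \emph{qualified} players. Suppose that anyone qualified for one honest player is eventually qualified for all of them, and that eventually at least $n-f$ players are qualified. Then, with probability $1$, all honest players output the same set of at least $n-f$ players, each of whom is eventually qualified. The construction is a reduction to $n$ binary Byzantine agreements, and it has no error when these are run with an almost-surely terminating protocol \cite{ADH08b,Bra87}.

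We combine the two into a procedure that we call \emph{selection}. There is a finite set of candidates, each of which becomes \emph{valid} for a player once that player has delivered suitable broadcasts. Each player broadcasts the first candidate that becomes valid for it. It regards $j$ as qualified once $j$'s candidate has been delivered and is valid. The players agree on a common subset, wait until its least member is qualified, and output that member's candidate. The properties above immediately give the following.

\begin{lemma}\label{lem:select}
If all honest players run a selection and some candidate eventually becomes valid for one of them, then with probability $1$ they all output the same candidate. It is valid for each of them when that player outputs it.
\end{lemma}

\section{Proofs of the main theorems}

\subsection{Scripts and attacks}\label{sec:attacks}

The lower bounds use only simple schedules. Time is divided into \emph{slots}, which belong to players $1,\ldots,n$ in cyclic order. A \emph{script} names a set of \emph{frozen} players for each slot. A frozen player skips its slot. Any other player takes a step in its slot, and receives all messages in transit to it from players that are not frozen. \emph{Round robin} is the script that freezes no one. Any finite part of a script, followed by round robin, is a scheduler.

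In an \emph{attack} by a set $Z$, a single adversary acts for the players in $Z$ and chooses the frozen sets, returning to round robin after a bounded number of slots. It knows what $Z$ and the scheduler know. The other players follow the given profile $\vec\sigma$.

Each of our attacks can be realized by a scheduler and strategies for $Z$, using the technique of \cite[Section 6.1]{ADGH19}. One member of $Z$ acts as the adversary. Before each slot, the scheduler gives the members of $Z$ a fixed number of extra steps, in which they report to this member and carry out its instructions. This member and the scheduler need to exchange only a bounded amount of information. They encode it in the number of messages that the member sends to itself and the number of these that are delivered promptly. The scheduler returns to round robin whatever the players do.

We say that members of $Z$ \emph{run $\vec\sigma$} if the adversary simulates their strategies along the script and makes the resulting moves. It actually sends a simulated message only just before the slot in which that message is to be delivered. So it can later drop any simulated message that is still in transit.

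The following lemma is a version of \cite[Proposition 6.2]{ADGH19}.

\begin{lemma}\label{lem:attack}
Suppose that $\vec\sigma$ is $\epsilon$-$(k,t)$-robust, or that it is $(k,t)$-robust and $\epsilon=0$. Suppose also that $u_i(\vec\sigma,e)\le v_i+\delta$ for all $i$ and $e$. Then every attack by $K\cup T$ pays some $i\in K$ at most $v_i+\epsilon+\delta$.
\end{lemma}

\begin{proof}
Fix $\ell\in K$ and an integer $m$. The scheduler first schedules $\ell$, and then each member of $T$, delivering $\ell$'s messages. It goes on with the attack if $\ell$ sent at least $m$ messages, and with round robin otherwise. A member of $T$ joins the attack if it gets at least $m$ messages from $\ell$ in its first step, and follows $\vec\sigma$ otherwise.

If $K$ follows $\vec\sigma$, then the probability that $\ell$ sends $m$ or more messages in its first step tends to $0$ as $m$ grows. So each $i\in K$ gets at most $v_i+\delta+o(1)$. If instead $\ell$ sends $m$ dummy messages to itself and to each member of $T$, then $K$ can carry out the attack, whose payoffs do not depend on $m$. The lemma follows from Definition~\ref{def:robust}(b) by letting $m$ tend to infinity.
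\end{proof}

Note that every nonempty set of at most $f$ players can be written as $K\cup T$.

\subsection{Decoding games}\label{sec:decoding}

Theorems~\ref{thm:coin} and~\ref{thm:lower} use games of the following kind, with $n>3f$. There is a set $\Code\subseteq\Sigma^n$ of \emph{codewords}, any two of which differ in more than $2f$ positions, and $\mu$ is uniform on $\Code$. Each player's actions include the symbols in $\Sigma$, the default move $\bot$, and an action $\Pun$. Every action profile is of exactly one of three kinds:
\begin{itemize}
\item it \emph{decodes to} $a\in\Code$ if it agrees with $a$ in at least $n-f$ positions, in which case $a$ is unique;
\item it is \emph{punishing} if more than $f$ players play $\Pun$;
\item otherwise, it is \emph{garbled}.
\end{itemize}
A garbled profile pays everyone $3$. A profile in $(\Sigma\cup\{\bot\})^n$ that decodes to $a$ pays everyone the same amount $\val(a)\in[0,2]$. The remaining payoffs depend on the game. With the mediator, $f$ deviators cannot keep the profile from decoding to the recommended codeword.

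For the rest of this subsection, suppose that $\vec\sigma$ is a $(k,t)$-robust implementation of $\mu$ in such a game. Let $D$ consist of the last $f$ players, and let $U$ be its complement. For a set $C$ with $|C|\in\{0,f\}$, \emph{script $(N,C)$} freezes $D$ in the first $N$ slots and $C$ in all later slots. A finite history or view is \emph{possible} if it has positive probability when everyone follows $\vec\sigma$ under the script in question. In attacks that begin with these $N$ slots, the attackers postpone their moves until slot $N$ is over.

The first lemma is where default moves matter: the players cannot afford to wait for a frozen set.

\begin{lemma}\label{lem:live}
If everyone follows $\vec\sigma$ under script $(N,C)$, then with probability $1$ all players outside $C$ move and their moves agree with a unique codeword. This codeword, which we call the \emph{result}, has distribution $\mu$.
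\end{lemma}

\begin{proof}
If $C=\emptyset$, the script is a scheduler and there is nothing to prove. Let $|C|=f$. Every finite part of the script extends to a scheduler, under which the outcome has distribution $\mu$. Hence, almost surely, the moves made up to any slot agree with some codeword. For the same reason, the probability $\nu(a)$ that all players outside $C$ eventually move according to $a$ is at most $\mu(a)$.

Let $C$ attack by running $\vec\sigma$ for $N$ slots with $D$ frozen, and then falling silent and playing $\bot$ under round robin. To the other players, this is script $(N,C)$. If one of them never moves, then more than $f$ players play $\bot$ and no one plays $\Pun$, so the profile is garbled. The attack therefore pays each player $i$
\[
\sum_a\nu(a)\val(a)+3\Bigl(1-\sum_a\nu(a)\Bigr)=v_i+\sum_a(\mu(a)-\nu(a))(3-\val(a)).
\]
By Lemma~\ref{lem:attack}, $\nu=\mu$.
\end{proof}

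Now partition $U$ into sets $X$, $Y$, and $C$, with $|C|=f$. Let $g$ be a possible history of $N+N'$ slots under script $(N,C)$. We say that $Y$ \emph{replays $g$} if, in each of the slots $N+1,\ldots,N+N'$, it supplies the players in $X\cup D$ with exactly the messages that they receive from $Y$ in that slot of $g$, and then falls silent and plays $\bot$.

\begin{lemma}\label{lem:replay}
Let $h$ be a possible history of $N$ slots such that $h_X$ is also the view of $X$ after $N$ slots of $g$. Suppose that $Y$ runs $\vec\sigma$ for $N$ slots and $h$ occurs. If $C$ is then frozen for $N'$ slots, $Y$ replays $g$, and $X\cup D$ follows $\vec\sigma$, then with positive probability the players in $X\cup D$ have their local histories from $g$ after slot $N+N'$.
\end{lemma}

\begin{proof}
After slot $N$, the players in $X$ have the same local histories as in $g$, and so do those in $D$, who have not yet taken a step. Suppose that this is still true just before a later slot belonging to $i\in X\cup D$. The messages that $i$ gets from $X\cup D$ are determined by these local histories and the script, so they are as in $g$. It gets nothing from $C$, and it gets from $Y$ what it gets in $g$. Since $g$ is possible, $i$ acts as in $g$ with positive probability. The lemma follows by induction.
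\end{proof}

\subsection{Proof of Theorem~\ref{thm:coin}}\label{sec:coin}

The \emph{coin game} with parameters $\pi_1,\ldots,\pi_n$ is the decoding game with $\Code=\{0^n,1^n\}$ in which every profile that decodes to $b^n$ pays everyone $2b$, and a punishing profile pays player $i$ the amount $\pi_i$. Thus $v_i=1$. No deviation by at most $f$ players changes any payoff, so $\mu$ is strongly $(k,t)$-robust and has exposure $0$. Playing $\Pun$ is an $(n-f-1)$-punishment strategy if all $\pi_i<1$, and it is pointwise if all $\pi_i<0$.

For Theorem~\ref{thm:coin} we take all $\pi_i=1/2$. We use this choice only in the last paragraph of the proof, since we need the rest of the argument again later. Suppose that $3f<n\le4f$ and that $\vec\sigma$ is a $(k,t)$-robust implementation of $\mu$.

For a set $X\subseteq U$ of size $f$ and a possible view $x$ of $X$ after $N$ slots, let $q_N^C(x)$ be the probability that the result is $1^n$ under script $(N,C)$, conditional on $x$.

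\begin{lemma}\label{lem:belief}
$q_N^C(x)$ does not depend on $C$.
\end{lemma}

\begin{proof}
Let $X$ attack by running $\vec\sigma$ throughout and choosing only the schedule. It freezes $D$ for $N$ slots. Given its view $x$, it then freezes a set $C$ that maximizes $q_N^C(x)$ for $N'$ slots.

For each fixed $C$, this is an execution of $\vec\sigma$ under a scheduler, so it almost surely ends in a codeword. That codeword is $1^n$ whenever the players outside $C$ have all played $1$ by slot $N+N'$. Letting $N'$ tend to infinity and applying Lemma~\ref{lem:attack}, we get $2\,\mathrm{E}[\max_Cq_N^C(x)]\le1$. But $\mathrm{E}[q_N^C(x)]=1/2$ for every $C$, by Lemma~\ref{lem:live}. So every $C$ attains the maximum at every possible $x$.
\end{proof}

Write $q_N(x)$ for the common value. Initially it is $1/2$. It is $0$ if some member of $X$ has played $0$ in $x$, and such views are possible, by Lemma~\ref{lem:live} with $C=D$. So there is a least $N\ge1$ for which some set $Z\subseteq U$ of size $f$ has a possible view $z$ with $q_N(z)=0$. Fix a possible history $h$ of $N$ slots with $h_Z=z$, and let $j$ be the owner of slot $N$.

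Consider a set $X\subseteq U$ of size $f$ that does not contain $j$. Its view does not change in slot $N$, and scripts $(N,D)$ and $(N-1,D)$ are the same. By the minimality of $N$,
\begin{equation}\label{eq:unsure}
q_N(h_X)=q_{N-1}(h_X)>0 .
\end{equation}
In particular, $j\in Z$.

Choose $Y\subseteq Z$ with $j\in Y$ and $|Y|=n-3f$, which we can do because $1\le n-3f\le f$. Choose $C\subseteq U\setminus Z$ with $|C|=f$, and let $X=U\setminus(Y\cup C)$. Then $|X|=f$, $j\notin X$, and $Z\setminus Y\subseteq X$. By (\ref{eq:unsure}) and Lemma~\ref{lem:belief}, for some $N'$ there is a possible history $g$ of $N+N'$ slots under script $(N,C)$ in which $X$ has view $h_X$ after $N$ slots and all players outside $C$ play $1$.

Now let $Z$ attack as follows. It runs $\vec\sigma$ for $N$ slots with $D$ frozen.
\begin{itemize}
\item If its view is not $z$, it continues to run $\vec\sigma$ under round robin.
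\item If its view is $z$, it freezes $C$ for $N'$ slots. The players in $Y$ replay $g$, and those in $Z\setminus Y$ continue to run $\vec\sigma$.
\end{itemize}
Compare this with following $\vec\sigma$ under script $(N,\emptyset)$, which pays $1$ in expectation. The two differ only when the view is $z$. In that case following $\vec\sigma$ pays $0$, since $q_N^\emptyset(z)=0$. Lemma~\ref{lem:attack} thus implies the first of the following two facts.
\begin{itemize}
\item[(i)] Conditional on $z$, the attack pays some member of $Z$ at most $0$.
\item[(ii)] Conditional on $z$, with positive probability the profile does not decode to $0^n$.
\end{itemize}
Fact (ii) follows from Lemma~\ref{lem:replay}: with positive probability, $h$ occurs and all $2f$ players in $X\cup D$ play $1$.

When all $\pi_i=1/2$, every payoff is nonnegative, and only profiles that decode to $0^n$ pay $0$. So (i) and (ii) contradict each other. \qed

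\subsection{Proof of Theorem~\ref{thm:eps}}

The actions are $0$, $1$, $\Pun$, and the default move $\bot$. If more than $t$ players play $\Pun$, everyone gets $-1$. Otherwise, everyone gets $0$ if at least $n-f$ players play the same bit, and $1$ if not. Let $\mu$ be uniform on $\{0^n,1^n\}$, so that $v_i=0$. No $t$ players can change the payoff and no $f$ players can raise it, so $\mu$ is strongly $(k,t)$-robust. Playing $\Pun$ is a pointwise $(n-t-1)$-punishment strategy.

It suffices to consider $\epsilon=1/100$. Suppose that $\vec\sigma$ is $\epsilon$-$(k,t)$-robust and $\epsilon$-implements $\mu$. By Lemma~\ref{lem:attack} with $\delta=\epsilon$, no attack by $f$ players pays more than $2\epsilon$. Partition the players into sets $A$, $B$, and $Z$ with $|Z|=f$ and $1\le|A|,|B|\le f$.

Consider $\vec\sigma$ under the script that freezes $B$ forever. Finite parts of this script extend to schedulers. So the probability that anyone plays $\Pun$ is at most $\epsilon$, and for each bit $b$ the probability that all of $A$ play $b$ is at most $1/2+\epsilon$. Let $\theta$ be the probability that the players in $A$ do not all play one and the same bit.

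To bound $\theta$, let $B$ attack together with $f-|B|$ members of $Z$, under round robin. The players in $B$ are silent, the other attackers send the messages that $\vec\sigma$ prescribes under the script, and all $f$ attackers play $\bot$. If $A$ is not unanimous on a bit, then no bit is played by $n-f$ players. So the attack pays at least $\theta-2\epsilon$, and hence $\theta\le4\epsilon$.

It follows that, for each bit $b$, all of $A$ play $b$ with probability at least $1/2-5\epsilon$. For a large enough multiple $N$ of $n$, they do so within $N$ slots with probability at least $1/2-6\epsilon=0.44$. We can choose $N$ so that the same holds with the roles of $A$ and $B$ exchanged.

Finally, let $Z$ attack. For $N$ slots it freezes $B$ and simulates its part of $\vec\sigma$ with $A$. For the next $N$ slots it freezes $A$ and simulates a fresh, independent copy of its part of $\vec\sigma$ with $B$. It makes none of the simulated moves, and plays $\bot$. No message passes between $A$ and $B$ in these $2N$ slots, so the two executions are independent. Thus, for each pair of bits $(b,b')$, all of $A$ play $b$ and all of $B$ play $b'$ with probability at least $0.44^2$. The payoff is then $1$ if $b\ne b'$ and $0$ if $b=b'$. So the attack pays at least
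\[
2\cdot0.44^2-(1-4\cdot0.44^2)>0.16>2\epsilon,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p=t+s$, so that $t\le p\le f$ and $n>3f+p$. Since $\mu$ is rational, there are an integer $L$ and a function $x:\ZZ_L\to\Act$ that maps the uniform distribution to $\mu$. We identify each $\Act_i$ with a cyclic group, so that \emph{tables}, by which we mean functions $\ZZ_L\to\Act$, can be added and subtracted.

The players compute $x(r+z)$, where $r$ and $z$ have different jobs. The \emph{coin} $r$ cannot be predicted by $f$ players and is eventually made public. It can be forged, but only at a high risk of punishment. The \emph{shift} $z$ stays hidden from any $p$ players, and no $f$ players can corrupt the computation that uses it. So the only opportunity to cheat comes before any honest player has moved.

Let $\vec\rho$ be the pointwise $f$-punishment strategy, and let $\gamma>0$ be the smallest gap in the inequalities that define it. Let $\Delta$ bound the difference between any two payoffs of a player. Choose a prime $\lambda\ge\max\{L,\,n^2(1+\Delta/\gamma)\}$, and regard $0,\ldots,L-1$ as elements of $\FF_\lambda$.

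\medskip\noindent{\bf The protocol:}
Malformed and duplicate messages are ignored. Players continue to take part in all phases after they have moved.

\smallskip\noindent\emph{Phase 1: dealing.}
The following is done independently for every set $Q$ of $n-f$ players. There are two kinds of committees, each of which has a \emph{seed}.
\begin{itemize}
\item The \emph{coin committees} are the subsets $S\subseteq Q$ of size $n-2f$. The seed of $S$ consists of a value $r_S\in\{0,\ldots,L-1\}$ and pads $\beta^S_{hj}\in\FF_\lambda$, for $h\in S$ and $j\in Q$.
\item The \emph{table committees} $G_1,\ldots,G_M$ are all the sets of $n-p$ players. The seed of $G_c$ consists of a shift $z_c\in\ZZ_L$ and tables $V_c^d$, called \emph{masks}, for $d\in\{1,\ldots,M\}\setminus\{c\}$.
\end{itemize}
The \emph{holders} of a committee are its members in $Q$. The least holder draws the seed uniformly and sends it to all the holders. Each holder forwards the seed it receives to all members of the committee. A holder $h$ of a coin committee $S$ also draws, for each $j\in Q$, a uniform $\alpha^S_{hj}\in\FF_\lambda$, and sends $j$ the \emph{key}
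\[
(\alpha^S_{hj},\ \alpha^S_{hj}r_S+\beta^S_{hj}).
\]

A player $j\in Q$ broadcasts $\mathrm{READY}(Q)$ once it has received all its keys and, in each committee of which it is a holder, every holder has forwarded to it the same seed that it got from the least holder. The players run a selection in which $Q$ is valid once all its members have broadcast $\mathrm{READY}(Q)$. From then on, they use only the instance for the selected $Q$. A member of a table committee that is not a holder adopts the seed that $f+1$ holders forward to it.

\smallskip\noindent\emph{Phase 2: claiming.}
Each member of each coin committee broadcasts that committee's seed. A \emph{claim} is a tuple consisting of one seed for each coin committee. It is valid once each of its seeds has been broadcast by $t+1$ members of the corresponding committee. The players select a claim, whose entries we denote by $\hat r_S$ and $\hat\beta^S_{hj}$.

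\smallskip\noindent\emph{Phase 3: checking.}
A player $j\in Q$ examines its keys only after it has output the selected claim. A key $(\alpha,w)$ that it got from $h$ for committee $S$ \emph{fails} if $w\ne\alpha\hat r_S+\hat\beta^S_{hj}$. Player $j$ broadcasts REJECT if, for some $S$, more than $t$ of its keys for $S$ fail. Otherwise, it broadcasts ACCEPT.

The players then select a verdict. The verdict \emph{punish} is valid once $t+1$ members of $Q$ have broadcast REJECT. The verdict \emph{accept} is valid once $f+1$ members of $Q$ have broadcast ACCEPT. If the verdict is \emph{punish}, each player $i$ plays $\rho_i$.

\smallskip\noindent\emph{Phase 4: recommending.}
If the verdict is \emph{accept}, let $\hat r=\sum_S\hat r_S\bmod L$. Set $V_1^0=x$ and $V_c^0=0$ for $c>1$. The members of $G_c$ will know $V_c^d$ for every $d$. For $d=1,\ldots,M$ in turn, and for each $c\ne d$, the members of $G_c\cap G_d$ send all members of $G_d$ the table
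\begin{equation}\label{eq:W}
W_c^d(y)=V_c^{d-1}(y+z_d)-V_c^d(y),
\end{equation}
and the members of $G_d$ compute
\begin{equation}\label{eq:V}
V_d^d(y)=V_d^{d-1}(y+z_d)+\sum_{c\ne d}W_c^d(y).
\end{equation}
Finally, the members of each $G_c$ send each player $i$ the $i$th coordinate of $V_c^M(\hat r)$, and $i$ plays the sum of these $M$ values. Throughout this phase, a recipient uses a value once $f+1$ of the designated senders have sent it that value.

\medskip\noindent{\bf Analysis:}
Fix a set $Z$ of at most $f$ deviators, their strategies, and a scheduler. We think of all random choices as made in advance.

\begin{lemma}\label{lem:term}
With probability $1$, the honest players agree on $Q$, the claim, and the verdict, and all of them move. The honest members of each committee use the same seed. If the verdict is \emph{accept}, each honest player $i$ plays the $i$th coordinate of $x(\hat r+z)$, where $z=\sum_cz_c$.
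\end{lemma}

\begin{proof}
A set $Q$ of honest players eventually becomes valid, so the first selection terminates, by Lemma~\ref{lem:select}. In the selected instance, the honest holders of each committee have compared their seeds before broadcasting READY, so they hold the same seed. A table committee has at least $n-p-f\ge2f+1$ holders. Hence its other honest members get $f+1$ copies of that seed, and never get $f+1$ copies of another.

Each coin committee has at least $n-3f\ge t+1$ honest members, so some claim becomes valid. The set $Q$ has at least $n-2f\ge f+t+1$ honest members, so some verdict becomes valid.

In Phase 4, each set of designated senders has at least $n-2p\ge2f+1$ members. By induction, every honest recipient obtains the correct value and no other. By (\ref{eq:W}) and (\ref{eq:V}), $\sum_cV_c^d(y)=\sum_cV_c^{d-1}(y+z_d)$ for every $d$. So $\sum_cV_c^M(y)=x(y+z)$.
\end{proof}

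From now on, the seed of a committee means the one held by its honest members. Both $Q$ and these seeds are determined by the time the first honest player finishes the first selection. Let
\[
r=\sum_Sr_S\bmod L\qquad\text{and}\qquad a=x(r+z).
\]

\begin{lemma}\label{lem:uniform}
The profile $a$ has distribution $\mu$.
\end{lemma}

\begin{proof}
Fix a set $Q$ and a coin committee $S\subseteq Q\setminus Z$, which exists since $|Q\setminus Z|\ge n-2f$. Transform the random choices in instance $Q$ by replacing $r_S$ with $r_S'=(r_S+1)\bmod L$, and each $\beta^S_{hj}$ with $\beta^S_{hj}+\alpha^S_{hj}(r_S-r'_S)$. This is a measure-preserving bijection that leaves every key unchanged.

Until some honest player finishes the first selection, the transformation changes only the contents of messages among members of $S$, and it changes the outcome of none of their comparisons. So it preserves the event that $Q$ is selected and, on that event, all the other seeds. It adds $1$ to $r+z$. Hence $r+z$ is uniform conditional on the selected set.
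\end{proof}

Call the claim \emph{false} if $\hat r_S\ne r_S$ for some $S$. We distinguish three events:
\begin{itemize}
\item $E_{\rm pun}$: the verdict is \emph{punish};
\item $E_{\rm bad}$: the verdict is \emph{accept} and the claim is false;
\item $E_{\rm ok}$: the verdict is \emph{accept} and the claim is not false.
\end{itemize}
For an exact equilibrium, it is not enough for $E_{\rm bad}$ to be unlikely. It must be unlikely relative to $E_{\rm pun}$, however rarely the deviators choose to cheat.

\begin{lemma}\label{lem:ratio}
We have $\Delta\Pr(E_{\rm bad})\le\gamma\Pr(E_{\rm pun})$. If $|Z|\le t$, then $\Pr(E_{\rm ok})=1$.
\end{lemma}

\begin{proof}
Consider the values $\alpha^S_{hj}$ for which both $h$ and $j$ are honest. Until the first honest player outputs the selected claim, they affect only the contents of keys that honest players have not yet examined. By that time $Q$, the seeds, and the claim are determined. So, conditional on $Q$, the seeds, and the claim, these values are still uniform.

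Suppose that the claim is false, and fix $S$ with $\hat r_S\ne r_S$. The key from an honest $h\in S$ to an honest $j\in Q$ fails unless
\[
\alpha^S_{hj}(\hat r_S-r_S)=\beta^S_{hj}-\hat\beta^S_{hj},
\]
which has probability $1/\lambda$. So, with probability at least $1-n^2/\lambda$, all these keys fail. As $S$ has at least $t+1$ honest members, no honest player then broadcasts ACCEPT, and the verdict is \emph{punish}. Therefore
\[
\Pr(E_{\rm bad})\le\frac{n^2}{\lambda}\Pr(\text{the claim is false})\le\frac{\gamma}{\gamma+\Delta}\bigl(\Pr(E_{\rm bad})+\Pr(E_{\rm pun})\bigr),
\]
which gives the first statement.

If $|Z|\le t$, then each seed in a valid claim was broadcast by an honest member, so it is correct. At an honest player, only keys from $Z$ can then fail. So no honest player broadcasts REJECT, and \emph{punish} never becomes valid.
\end{proof}

Define $y_Z$ to be the moves of $Z$ (including default moves) on $E_{\rm ok}$, and to be $a_Z$ otherwise. By Lemma~\ref{lem:uniform}, $(a,y_Z)$ is a deviation from $\mu$. By Lemma~\ref{lem:term}, on $E_{\rm ok}$ the profile actually played is $(y_Z,a_{-Z})$.

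\begin{lemma}\label{lem:blind}
If $|Z|\le p$, then $(a,y_Z)$ is blind.
\end{lemma}

\begin{proof}
Let $G_b$ be a table committee disjoint from $Z$. Let $\omega$ consist of all random choices, including those of $Z$ and the scheduler, other than the seeds drawn for $G_b$ in the various instances. Before Phase 4, those seeds affect only the contents of messages within $G_b$. So $\omega$ determines $Q$, the other seeds, the claim, and the verdict. In particular, it determines $r$ and whether $E_{\rm ok}$ holds. Given $\omega$, the seed of $G_b$ in the selected instance is uniform.

Let $W=(W_b^d)_{d\ne b}$, as defined from the seeds by (\ref{eq:W}) and (\ref{eq:V}). Fix $\omega$ and $z_b$. The table $V_b^{d-1}$ depends only on those masks of $G_b$ with index less than $d$. By (\ref{eq:W}), the map from the masks of $G_b$ to $W$ is therefore a bijection. So $W$ is uniform given $(\omega,z_b)$, and hence $z_b$ is uniform given $(\omega,W)$. It follows that $a$ is independent of $(\omega,W)$.

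By induction on $d$, the pair $(\omega,W)$ determines $V_c^d$ for all $c\ne b$, and $W_c^d$ for all $d\ne b$. The only other values sent in Phase 4 are the tables $W_c^b$ and the coordinates of $V_b^M(\hat r)$. Their designated senders all belong to $G_b$ and so are honest. Thus, the time at which a recipient has $f+1$ copies of one of these values does not depend on the value. The only ones that reach $Z$ are the coordinates of $V_b^M(\hat r)$ indexed by $Z$, and on $E_{\rm ok}$ we have
\[
V_b^M(\hat r)=a-\sum_{c\ne b}V_c^M(r).
\]
By induction on the steps of the execution, on $E_{\rm ok}$ everything that $Z$ and the scheduler see is a function of $(\omega,W,a_Z)$. So $y_Z$ is a function of $(\omega,W,a_Z)$, both on $E_{\rm ok}$ and off it. Since $(\omega,W)$ is independent of $a$, the deviation is blind.
\end{proof}

We can now complete the proof. Suppose first that $Z=T$. By Lemmas~\ref{lem:ratio} and~\ref{lem:blind}, the outcome is exactly that of a blind deviation by $T$. Taking $T=\emptyset$ shows that the protocol implements $\mu$. For general $T$, the robustness of $\mu$ shows that every $i\notin T$ gets at least $v_i$. This proves $t$-immunity, and also shows that the right-hand side of Definition~\ref{def:robust}(b) is at least $v_i$.

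Now let $Z=K\cup T$ and $i\in K$. Compare $i$'s actual payoff with $u_i(y_Z,a_{-Z})$. They are equal on $E_{\rm ok}$. The actual payoff is larger by at most $\Delta$ on $E_{\rm bad}$. On $E_{\rm pun}$, we have $(y_Z,a_{-Z})=a$, while the honest players play $\vec\rho$ using fresh randomness. So the actual payoff there is smaller by at least $\gamma$ in expectation. By Lemma~\ref{lem:ratio}, $i$'s expected payoff is at most what the deviation $(a,y_Z)$ pays it.

If $|K|>s$, this deviation pays some $i\in K$ at most $v_i$, since the exposure is at most $s$. If $|K|\le s$, then $|Z|\le p$, so the deviation is blind, and the same conclusion follows from the robustness of $\mu$. In both cases Definition~\ref{def:robust}(b) holds. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

There are two cases. In the first, the forgers are too few to be punished. In the second, they wait until too few players are left to punish them.

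\medskip\noindent{\bf The case $n\le3f+t$:}
Take the coin game with $\pi_i=-i\Lambda$. As noted in Section~\ref{sec:coin}, $\mu$ is strongly $(k,t)$-robust with exposure $0$, and the punishment is pointwise. Suppose that $\vec\sigma$ is a $(k,t)$-robust implementation. Construct $Z$, $z$, $Y$, $C$, $g$, and the attack by $Z$ as in Section~\ref{sec:coin}, so that (i) and (ii) hold. Now $|Y|=n-3f\le t$.

Consider the attack by $Y$ alone that runs $\vec\sigma$ for $N$ slots with $D$ frozen and then, whatever it has seen, freezes $C$ for $N'$ slots and replays $g$. By $t$-immunity, it pays every $i\notin Y$ at least $1$. It can also be viewed as an attack by $\{i\}\cup Y$ in which $i$ runs $\vec\sigma$. So, by Lemma~\ref{lem:attack} with $K=\{i\}$ and $T=Y$, it pays $i$ at most $1$.

Thus, all players outside $Y$ get exactly $1$. The payoffs of two such players $i\ne i'$ differ by $\pi_i-\pi_{i'}\ne0$ times the probability of a punishing profile. That probability is therefore $0$.

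Conditional on $Z$ having view $z$, the attack by $Y$ and the attack by $Z$ have the same distribution of outcomes. So the latter almost surely does not end in a punishing profile. Among the other profiles, those that decode to $0^n$ pay $0$ and the rest pay at least $2$. Again, (i) and (ii) contradict each other.

\medskip\noindent{\bf The case $n>3f+t$:}
By decreasing $s$ if necessary, we may assume that $n=3f+t+s$, where $1\le s\le k$. Let $K_0=\{1,\ldots,s\}$ and $A=\{1,\ldots,s+t\}$. Split the remaining players into sets $B$, $C$, and $D$ of size $f$, where $D$ is as in Section~\ref{sec:decoding}.

We use a decoding game based on Shamir's secret sharing \cite{Sha79}. Let $\Sigma$ be a prime field $\FF$ with $|\FF|>n$. The codewords are the vectors $(\phi(1),\ldots,\phi(n))$ for polynomials $\phi$ of degree at most $f$, and we identify each with its polynomial. Two of them differ in at least $n-f>2f$ positions. Player $1$ has an additional action $\guess(c)$ for each $c\in\FF$.

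A punishing profile pays everyone $-\Lambda$. A profile that decodes to $\phi$ pays everyone $1$, with one exception. If player $1$ plays $\guess(c)$, then the members of $K_0$ get $|\FF|$ if $c=\phi(0)$, and $0$ otherwise.

Given any $f$ recommendations, $\phi(0)$ is uniform. So every blind deviation by at most $f$ players pays everyone $1$, and $\mu$ is strongly $(k,t)$-robust. An arbitrary deviation by at most $f$ players can benefit only members of $K_0$, and a correct guess benefits all of them. So the exposure is $s$. Playing $\Pun$ is a pointwise $(n-f-1)$-punishment strategy.

Suppose that $\vec\sigma$ is a $(k,t)$-robust implementation of $\mu$. By Lemma~\ref{lem:live}, applied to the script that freezes $D$ forever, for some $N$ there is a possible history $h$ of $N$ slots in which all players in $A\cup B\cup C$ have moved according to some polynomial $\phi$.

\begin{lemma}\label{lem:secret}
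Under script $(N,C)$, conditional on $A$ having view $h_A$ after $N$ slots, the result differs from $\phi$ with positive probability.
\end{lemma}

\begin{proof}
Suppose not. Let $A$ attack by running $\vec\sigma$, with $D$ frozen for the first $N$ slots. If its view is then $h_A$, it freezes $C$ for $N'$ slots, and player $1$ plays $\guess(\phi(0))$ in place of its simulated move. Nothing else changes.

If the view is not $h_A$, the members of $K_0$ get $1$. If it is $h_A$, the profile almost surely decodes, and the probability that it decodes to $\phi$ tends to $1$ as $N'$ grows. So, for large $N'$, the attack pays all members of $K_0$ more than $1$. This contradicts Lemma~\ref{lem:attack} with $K=K_0$ and $T=A\setminus K_0$.
\end{proof}

Hence, for some $N'$, there is a possible history $g$ of $N+N'$ slots under script $(N,C)$ in which $A$ has view $h_A$ after $N$ slots and all players outside $C$ move according to a polynomial $\psi\ne\phi$. The moves of $A$ are part of $h_A$, so $\psi$ and $\phi$ agree on $A$. Since $|A\cup D|>f$, they disagree somewhere on $D$.

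Now let $B$ attack. It runs $\vec\sigma$ for $N$ slots with $D$ frozen, and then learns from the scheduler whether all players in $A\cup C$ have moved.
\begin{itemize}
\item If they have not, $B$ continues to run $\vec\sigma$ under round robin. Its members get $1$.
\item If they have, $B$ freezes $C$ for $N'$ slots and replays $g$, playing $\bot$. Almost surely, the moves of $A\cup C$ are in $\FF$. So only the $f$ players in $D$ can play $\Pun$, and the profile is not punishing. The members of $B$ get $1$ or $3$.
\end{itemize}
By Lemma~\ref{lem:replay} with $X=A$ and $Y=B$, with positive probability $h$ occurs and $D$ moves according to $\psi$. Since $B$ plays $\bot$, the profile can then decode only if all the moves of $A\cup C\cup D$ lie on one polynomial of degree at most $f$. As $|A\cup C|>f$, that polynomial would have to be $\phi$, which disagrees with $\psi$ on $D$. So the profile is garbled and pays $3$.

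The attack thus pays every member of $B$ more than $1$, contradicting Lemma~\ref{lem:attack}. \qed

\end{document}
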